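# A Short Analysis of Greedy for Online Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *survivable network design problem* (SNDP) asks for a cheapest subgraph of an $n$-vertex graph that joins given pairs of vertices by prescribed numbers of edge-disjoint paths. In the online version, the demands come one at a time and purchases are final.

The $\alpha$-scaled greedy algorithm answers a demand for $r$ paths by buying the cheapest edges that provide $\lfloor r/\alpha\rfloor$ of them. Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin [7] (ICALP'18) compared its cost with the optimum for the full requirements. The ratio is $O(\log^2 n\log_{1+\epsilon}k)$ for $\alpha=2+\epsilon$, where $k$ is the largest requirement. It is $O(\log^2 n)$ for $\alpha=2$ when all requirements are equal. One factor of $\log n$ disappears when all demands share an endpoint.

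We give a short proof of all these bounds that needs neither a fractional Steiner forest packing nor dependent rounding. Shortest-path distances define tolls on the edges. One forest, chosen to be cheap for costs and tolls together, then yields one inequality from which each bound follows in a few lines. The only result used without proof is the successive shortest path theorem for minimum-cost flows.

**Keywords and phrases** survivable network design, online algorithms, greedy, minimum-cost flow

## 1 Introduction

An instance of online SNDP consists of an undirected graph $G=(V,E)$ on $n$ vertices, possibly with parallel edges, costs $c:E\to\mathbb R^{\ge0}$, and a sequence of demands $(u_i,v_i,r_i)$. Demand $i$ asks for $r_i\ge1$ edge-disjoint paths between distinct vertices $u_i$ and $v_i$, and we assume that $G$ contains such paths. The algorithm knows the graph, but it must serve each demand before seeing the next and cannot return an edge it has bought. Write $k=\max_i r_i$, and let $OPT$ be a cheapest edge set that meets all demands. The instance is *uniform* if every $r_i$ equals $k$, and *single-source* if all $u_i$ coincide.

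For $k=1$, Imase and Waxman [13] (SIDMA'91) showed that greedy is $O(\log n)$-competitive on single-source instances. Awerbuch, Azar, and Bartal [3] (TCS'04) proved an $O(\log^2 n)$ bound for arbitrary pairs. For general $k$, Gupta, Krishnaswamy, and Ravi [11] (SICOMP'12) gave a randomized $\tilde O(k\log^3 n)$-competitive algorithm.

An algorithm is *$(\rho,\alpha)$-competitive* if it gives each demand $\lfloor r_i/\alpha\rfloor$ edge-disjoint paths and pays at most $\rho\cdot c(OPT)$. Naor, Panigrahi, and Singh [14] (FOCS'11) obtained the ratio $(O(k\log n/\epsilon),2+\epsilon)$ on single-source instances. Dehghani et al. [7] (ICALP'18) then showed that a greedy algorithm handles arbitrary pairs with only a logarithmic dependence on $k$. This paper gives a simpler proof of their main theorem.

### 1.1 Our Results and Techniques

The *$\alpha$-scaled greedy* algorithm serves demand $i$ by a cheapest augmentation of its current solution that provides $\lfloor r_i/\alpha\rfloor$ edge-disjoint paths. Ties may be broken arbitrarily.

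▶ **Theorem 1** (Dehghani et al. [7]). *Scaled greedy has the following competitive ratios.*

1. *With $\alpha=2$, on uniform instances: $(O(\log^2 n),\,2)$.*
2. *With $\alpha=2+\epsilon$ and $\epsilon>0$, on all instances: $(O(\log^2 n\log_{1+\epsilon}k),\,2+\epsilon)$.*

*If the instance is also single-source, $\log^2 n$ improves to $\log n$ in both bounds.*

The proof in [7] first packs Steiner forests fractionally into $OPT$, using the work of Carr and Vempala [6] (STOC'00). It applies the analysis for $k=1$ to every forest, averages the resulting routes into a fractional routing, and makes that routing integral by dependent rounding. Non-uniform instances need a further argument. The proceedings version, to which our comparisons refer, omits that argument and the proof of the rounding step.

We look instead at the marginal cost of one more path. Suppose that a demand can get $t$ paths for a cost of $f$, and $t+1$ paths for $f+d$. The additional path is hard to analyze because it competes with the first $t$ paths for edges. We replace this competition by tolls on the edges, of total value $td-f$. Once the tolls are charged, every route costs at least $d$, even if it jumps for free between the ends of earlier demands that received more than $t$ paths. Capacities then play no further role, and a single forest suffices for the comparison with $OPT$.

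If the demands in question are $\kappa$-edge-connected in $OPT$, that forest needs only a $2/\kappa$ fraction of the weight of $OPT$, tolls included. This gives
$$\sum\Big(f+\big(\tfrac{\kappa}{2}-t\big)\,d\Big)\le O(\log^2 n)\cdot c(OPT),$$
where the sum is over the demands that receive more than $t$ paths. The uniform bound is this inequality at the largest $t$. The non-uniform bound is a harmonic sum of these inequalities over all $t$.

The tolls and this inequality are our contribution. We also use two known facts about forests, and we prove both in full.

- Lemma 4 is the factor-2 bound of Agrawal, Klein, and Ravi [1] and of Goemans and Williamson [10], with the local-ratio proof of Bar-Yehuda [5]. The packing theorem used in [7] is obtained from this bound by linear programming duality, a step we do not need.
- Lemma 5 is the bound for $k=1$ that [7] quotes as its Claims 2.1 and 2.2. Its proof combines the girth argument of [3] with the tour-and-harmonic-sum argument familiar from online Steiner tree [13].

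### 1.2 Further Related Work

A harmonic sum over connectivity levels also appears in the offline algorithm of Goemans et al. [9] (SODA'94).

Hajiaghayi and Seddighin [12] recently reduced the connectivity loss to $1+\epsilon$, for $0<\epsilon\le1$, at a cost ratio of $O(\epsilon^{-1}\log n\log^2|E|)$ against an oblivious adversary. Like us, they use the gap between a requirement and the size of a deficient cut to treat non-uniform demands directly. Their algorithm is a randomized covering procedure, so their result does not imply Theorem 1.

For $k=1$ and $p$ demands, Gholami et al. [8] showed that the ratio of greedy is $\Theta(\log p\log\log p)$, following partial results of Bamas, Drygala, and Maggiori [4] (SODA'22). We do not use these sharper analyses.

## 2 Uniform SNDP

This section proves the first part of Theorem 1. Its lemmas hold for all instances and for arbitrary integer targets $0\le q_i\le r_i$ in Algorithm 1, so Section 3 can reuse them. Scaled greedy is the case $q_i=\lfloor r_i/\alpha\rfloor$. Both the algorithm and the optimum split over the components of $G$, so we assume that $G$ is connected.

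> **Algorithm 1:** Greedy with targets $q_i$
>
> **Initially:** $H_0=\varnothing$.
>
> **On demand $i$:**
> 1. Find a cheapest $P_i\subseteq E$ such that $H_{i-1}\cup P_i$ contains $q_i$ edge-disjoint $u_i$–$v_i$ paths.
> 2. Set $H_i=H_{i-1}\cup P_i$.

Let $ALG$ be the final edge set. For a function $w$ on edges, write $w(X)=\sum_{e\in X}w(e)$. Throughout,
$$L=6g(1+\ln n),\qquad\text{where}\quad g=\begin{cases}2&\text{for single-source instances,}\\ 2\log_2 n&\text{otherwise.}\end{cases}$$

▶ **Theorem 2.** *On a uniform instance, 2-scaled greedy satisfies $c(ALG)\le L\cdot c(OPT)$.*

We first construct the tolls, then prove the two facts about forests, and combine the three in Lemma 6.

Let $c_i$ be zero on $H_{i-1}$ and equal to $c$ elsewhere. Let $f_i(t)$ be the minimum $c_i$-cost of $t$ edge-disjoint $u_i$–$v_i$ paths, and let $d_i(t)=f_i(t+1)-f_i(t)\ge0$. The algorithm pays $f_i(q_i)$ for demand $i$.

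Fix an integer $t\ge0$ and let $I_t=\{i:q_i>t\}$. The *link* of a demand $j\in I_t$ is an auxiliary edge $u_jv_j$. Adapting a term from [7], we call $Q\subseteq E$ a *pseudo-path* for $i\in I_t$ if $Q$, together with the links of the earlier demands in $I_t$, connects $u_i$ to $v_i$.

We use the successive shortest path theorem [2, Chapter 9] in the following form. In a network with integer capacities, the residual graph of an integral minimum-cost flow of value $t$ has no negative cycle. If value $t+1$ is feasible, the residual distance from source to sink is the difference between the minimum costs for values $t+1$ and $t$. The theorem applies to edge-disjoint paths by viewing each edge as two opposite arcs of capacity one.

▶ **Lemma 3.** *For each $i\in I_t$ there are tolls $z_i:E\to\mathbb R^{\ge0}$ with $z_i(E)=t\,d_i(t)-f_i(t)$ such that every pseudo-path $Q$ for $i$ satisfies*
$$d_i(t)\le c(Q)+z_i(Q).$$

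**Proof.** Take $t$ edge-disjoint paths of $c_i$-cost $f_i(t)$, directed from $u_i$ to $v_i$. In the residual graph, an unused edge $e$ can be traversed in either direction at cost $c_i(e)$. A used edge can be traversed backwards at cost $-c_i(e)$.

Let $\pi(x)$ be the residual distance from $u_i$ to $x$, so that $\pi(u_i)=0$ and $\pi(v_i)=d_i(t)$. All distances are finite: the vertices on the paths are reached backwards from $v_i$, and the others are then reached along unused edges. The triangle inequality gives
$$|\pi(y)-\pi(x)|\le c_i(e)\qquad\text{if $e=xy$ is unused,}\tag{1}$$
$$\pi(y)-\pi(x)\ge c_i(e)\qquad\text{if $e$ is used from $x$ to $y$.}\tag{2}$$

Set $z_i(e)=0$ in the first case and $z_i(e)=\pi(y)-\pi(x)-c_i(e)$ in the second. Telescoping along the $t$ paths gives $z_i(E)=t\,d_i(t)-f_i(t)$. Moreover, $\pi$ changes by at most $c(e)+z_i(e)$ across any edge $e$.

Next we show that $\pi$ does not change across the link of an earlier demand $j\in I_t$. Consider a cut of the form $\{x:\pi(x)\le\theta\}$. By (2), each of the $t$ paths crosses it at most once. By (1), no unused edge of $H_{i-1}$ crosses it. Hence the cut contains at most $t$ edges of $H_{i-1}$. Since $H_{i-1}$ has $q_j>t$ edge-disjoint $u_j$–$v_j$ paths, no such cut separates $u_j$ from $v_j$. Thus $\pi(u_j)=\pi(v_j)$.

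The lemma follows by adding up the changes of $\pi$ along a simple $u_i$–$v_i$ path made of edges of $Q$ and earlier links. ◀

The next lemma finds a light forest inside a well-connected graph.

▶ **Lemma 4.** *Let $F$ be a multigraph with edge weights $w\ge0$ and a family of vertex pairs. Suppose that every cut separating a pair has at least $\kappa>0$ edges. Then some forest $T\subseteq F$ connects every pair and satisfies $\frac{\kappa}{2}\,w(T)\le w(F)$.*

**Proof.** We use induction on the number of vertices. Discard loops, and discard pairs whose two ends coincide. If no pair remains, take $T=\varnothing$.

Otherwise, let $A$ be the set of ends of the pairs, and let $a(e)$ be the number of ends of $e$ in $A$. Each vertex of $A$ has degree at least $\kappa$, so $a(F)\ge\kappa|A|$. Write $w=w'+\lambda a$, with $\lambda\ge0$ as large as possible subject to $w'\ge0$. Then $w'(e)=0$ for some edge $e$.

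Contracting $e$ preserves the hypothesis. Apply induction to the contracted graph with weights $w'$, add $e$ to the resulting forest, and prune to an inclusion-minimal set $T$ that connects every pair. Then $\frac\kappa2 w'(T)\le w'(F)$.

By minimality, $T$ is a forest whose leaves lie in $A$. Its average degree is below two, and its vertices outside $A$ have degree at least two. Hence $a(T)\le2|A|$, and so $\frac\kappa2a(T)\le a(F)$. Add $\lambda$ times this inequality to the one for $w'$. ◀

Within one forest, all demands can be routed cheaply.

▶ **Lemma 5.** *If a forest $T\subseteq E$ connects $u_i$ to $v_i$ for every $i\in I_t$, then there are pseudo-paths $Q_i\subseteq T$ with $\sum_{i\in I_t}c(Q_i)\le L\cdot c(T)$.*

**Proof.** By treating components separately, we may assume that $T$ is a tree. Let $Q_i$ be a cheapest pseudo-path for $i$ in $T$. If the link of $i$ closes a cycle with earlier links, then $c(Q_i)=0$. So fewer than $n$ of the costs $c(Q_i)$ are positive.

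We show that among any $m<n$ demands of $I_t$, one has $c(Q_i)\le6g\,c(T)/m$. The $m$-th largest cost then obeys this bound, and summing over $m$ proves the lemma.

The case $m=1$ is clear, so let $m\ge2$ and $N=\lfloor m/2\rfloor\ge m/3$. Walk around $T$, traversing each edge twice, and label each vertex by the distance walked before its first visit. Dividing $[0,2c(T)]$ into $N$ equal intervals splits the vertices into $N$ groups, some possibly empty. Two vertices in the same group are at distance at most $6c(T)/m$ in $T$.

The $m$ links form a multigraph on the groups. This multigraph has a cycle of at most $g$ links, where a loop or two parallel links count as a cycle:

- In the single-source case, all links share an end and $m>N$, so there is a loop or a parallel pair.
- In the general case, we may assume that the multigraph is simple. Since $m\ge2N$, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. Put $h=\lfloor\log_2N\rfloor+1$. At least $2^h>N$ non-backtracking walks of length $h$ start at any remaining vertex, so two of them end at the same vertex. Their union contains a cycle of length at most $2h\le2\log_2m\le g$.

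Let $i$ be the latest demand on this cycle. In each group on the cycle, join the two link ends by their path in $T$. These paths, together with the other links of the cycle, connect $u_i$ to $v_i$. They therefore form a pseudo-path for $i$ of cost at most $6g\,c(T)/m$. ◀

We can now prove the main inequality.

▶ **Lemma 6.** *If $\kappa>0$ and $r_i\ge\kappa$ for every $i\in I_t$, then*
$$\sum_{i\in I_t}\Big(f_i(t)+\big(\tfrac\kappa2-t\big)\,d_i(t)\Big)\le L\cdot c(OPT).$$

**Proof.** All sums are over $I_t$. Apply Lemma 4 to $OPT$ and the pairs of $I_t$, with the weights
$$w=L\,c+\sum_i z_i .$$
Let $T$ be the resulting forest, and take $Q_i\subseteq T$ from Lemma 5. By Lemma 3,
$$\sum_i d_i(t)\le\sum_i\big(c(Q_i)+z_i(Q_i)\big)\le L\,c(T)+\sum_i z_i(T)=w(T).$$
Therefore
$$\frac\kappa2\sum_i d_i(t)\le w(OPT)\le L\,c(OPT)+\sum_i\big(t\,d_i(t)-f_i(t)\big),$$
which rearranges to the claim. ◀

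**Proof of Theorem 2.** Every target equals $q=\lfloor k/2\rfloor$. If $q=0$, the algorithm pays nothing. Otherwise apply Lemma 6 with $t=q-1$ and $\kappa=k$. Every demand lies in $I_t$, and $\kappa/2-t\ge1$. Hence
$$c(ALG)=\sum_i\big(f_i(t)+d_i(t)\big)\le L\cdot c(OPT).\qquad◀$$

## 3 Non-Uniform SNDP

When requirements differ, we use Lemma 6 once for each value of $t$.

▶ **Theorem 7.** *For every instance and every $\epsilon>0$, the $(2+\epsilon)$-scaled greedy algorithm satisfies $c(ALG)\le2L\log_{1+\epsilon}k\cdot c(OPT)$.*

**Proof.** Let $q=\max_iq_i$. As before, we may assume $q\ge1$. Every $i\in I_t$ has $r_i\ge(2+\epsilon)(t+1)$. Apply Lemma 6 with this value as $\kappa$, and drop the nonnegative terms $f_i(t)$:
$$\sum_{i\in I_t}d_i(t)\le\frac{L\cdot c(OPT)}{1+\epsilon(t+1)/2}.$$
Demand $i$ costs $f_i(q_i)=\sum_{t<q_i}d_i(t)$, so
$$c(ALG)=\sum_{t=0}^{q-1}\sum_{i\in I_t}d_i(t)\le L\cdot c(OPT)\int_0^q\frac{ds}{1+\epsilon s/2}=\frac{2L}{\epsilon}\ln\Big(1+\frac{\epsilon q}2\Big)\,c(OPT).$$
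Finally, $1+\epsilon q/2\le(2+\epsilon)q\le k$ and $\ln(1+\epsilon)\le\epsilon$. ◀

The connectivity guarantees hold by the definition of the algorithm. Since $L=O(\log^2n)$ in general and $L=O(\log n)$ on single-source instances, Theorems 2 and 7 prove all of Theorem 1.

▶ **Remark 8.** The targets may also be rounded up, so that every demand receives at least one path.

- On uniform instances with $q=\lceil k/2\rceil$, the proof of Theorem 2 has $\kappa/2-t\ge1/2$ and gives the ratio $2L$.
- On general instances with $q_i=\lceil r_i/(2+\epsilon)\rceil$, use $\kappa=1$ for $t=0$ and $\kappa=(2+\epsilon)t$ for $1\le t<k$. Summing as in Theorem 7 gives the ratio $2L\big(1+(1+\ln k)/\epsilon\big)$.
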